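# A short proof for implementable confidence sets in sparse regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carpentier (2015) gave a computable confidence ball for an approximately sparse regression vector under a fixed design. The ball is honest, and its size adapts to the sparsity, provided the sparsity classes are separated by a margin. We give a short, self-contained proof of this guarantee, under the same hypotheses and with smaller numerical constants. One elementary inequality for the in-sample residuals of sparse vectors replaces sample splitting, the two-statistic test and the separate treatment of three sparsity regimes. The estimation bounds that we need are proved as well.

## 1 Introduction

We observe
$$Y=X\theta+\epsilon ,$$
where $X$ is a fixed $n\times p$ matrix, $\epsilon$ is noise, and $p$ may be much larger than $n$. If $\theta$ is close to a vector with $S$ non-zero entries, the lasso estimates it within a distance of order $\sqrt{S\log(p)/n}$, without knowing $S$. One would like a confidence ball of the same size.

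This is impossible in general, even with only two candidate sparsities $S_0<S_1$ [8]. The main theorem of Carpentier [4, Theorem 5.1, with general form Theorem A.1] says that it becomes possible under a margin condition. The vectors outside the $S_0$ class must lie at a distance of order at least
$$\min\Big(n^{-1/4},\ \sqrt{S_1\log(p)/n}\Big)$$
from the $S_0$-sparse vectors. The ball then costs $O(np)$ operations beyond the lasso.

Our proof rests on one observation. For every sparse $u$, even one chosen from the data, the excess of $\|Y-Xu\|^2/n$ over the noise energy $\|\epsilon\|^2/n$ measures $\|u-\theta\|^2$. It therefore suffices to have a good upper bound on the noise energy. The known variance gives one with error $n^{-1/2}$, and the residual of an $S_1$-sparse fit gives another with error $S_1\log(p)/n$. Taking the smaller bound produces the minimum in the margin.

The theorem in [4] is worded for a particular algorithm, and it fails with the thresholds printed there (Appendix D). We prove its full guarantee for a simpler algorithm. Appendix D also proves it for the original algorithm with corrected thresholds.

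## 2 Literature review

Nickl and van de Geer [8] found the necessary margins, for random designs. To reach the margin $n^{-1/4}$ they minimise an in-sample residual statistic over all sparse vectors, and analyse it with ratio empirical processes. Carpentier [4] treated fixed designs and approximate sparsity, and obtained a computable procedure by splitting the sample. Later work, again for random designs, includes Cai and Guo [3] on estimating the loss of the lasso, and Carpentier and Verzelen [5] on testing sparsity. One of the tests in [5] evaluates a truncated square-root lasso on held-out data. We know of no other proof of the fixed-design theorem.

| Step | In [4] | Here |
|---|---|---|
| Noise term in the residual | independent second sample | triangle inequality (Lemma A.2) |
| Lasso bound | restricted eigenvalue lemma of [2], then several case distinctions | two inequalities, both proved |
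| Estimator for general designs | Dudley's entropy bound, through [8] | one application of Lemma A.2 |
| Coverage | two statistics, three regimes | one statistic, one quadratic inequality |

Several ingredients are borrowed. Selecting the smallest model that passes a residual test follows Baraud [1], who builds on ideas of Lepski. The truncated lasso appears in [10, 5]. Our use of the lasso's optimality condition is standard, as in [6]. Lemma B.1 and its proof are Oliveira's transfer principle [9, Lemma 5.1], a form of Maurey's argument that is also used in [7]. Our contribution is the elementary proof of Lemma A.2 and the reduction of the theorem to it through a single upper bound on the noise energy.

## 3 Setting

Fix integers $2\le\bar p\le p$ and a level $\delta\in(0,1/2]$. We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the coordinate vectors, and $l_0(S)$ for the vectors with at most $S$ non-zero entries. Put
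$$A=X/\sqrt n,\qquad \xi=\epsilon/\sqrt n,\qquad R(u)=\|Y-Xu\|^2/n .$$

### 3.1 The noise

**Assumption 3.1.** The $\epsilon_i$ are independent and centred, with known variance $\sigma^2$. For a constant $c>0$ they satisfy $\mathbb E e^{t\epsilon_i}\le e^{c^2t^2/2}$ for all real $t$.

This is assumed throughout. One may take $c=1$ for Gaussian noise of variance at most 1, and for noise bounded by 1.

### 3.2 The design

**Assumption 3.2 (order $m$).** There are constants $0<c_m\le C_M$ with $c_m\|u\|\le\|Au\|\le C_M\|u\|$ for all $u\in l_0(m)$.

As in [4], we consider two cases.

* **(L)** The assumption holds at order $66\bar p$, with $c_m=2/3$ and $C_M=4/3$.
* **(G)** It holds at order $2\bar p$, with arbitrary constants.

### 3.3 Approximately sparse vectors

Let $u^S$ keep the $S$ entries of $u$ of largest modulus and set the others to zero. Then $d_S(u)=\|u-u^S\|$ is the distance from $u$ to $l_0(S)$. For a constant $C>0$, the enlarged sets are
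$$\mathcal S_S=\{u\in l_0(\bar p):\ d_S(u)^2\le CS\log(p/\delta)/n\}.$$
They increase with $S$ and $C$. We impose no bound on $\|u\|$, which is the case $B=\infty$ of [4].

Given indexes $\mathcal I=\{S_0<\dots<S_k\}\subset\{1,\dots,\bar p\}$ and margins $\rho_1,\dots,\rho_k$, the model is
$$\mathcal P=\mathcal S_{S_0}\ \cup\ \bigcup_{t=1}^k\{u\in\mathcal S_{S_t}:\ d_{S_{t-1}}(u)\ge\rho_t\}.$$
Smaller margins give a larger model.

### 3.4 Adaptivity and honesty

**Definition 3.1.** A random set $C_n$ is *$\delta$-adaptive and honest* for $\mathcal I$ over $\mathcal P$ if, for every $\theta\in\mathcal P$ and every $S\in\mathcal I$ with $\theta\in\mathcal S_S$,
$$\mathbb P_\theta(\theta\in C_n)\ge1-\delta,\qquad \mathbb P_\theta\Big(\operatorname{diam}C_n\ge\sqrt{E'S\log(p/\delta)/n}\Big)\le\delta .$$
Here $E'$ depends only on $c,c_m,C_M,C$.

Nothing is lost by assuming $\delta\le1/2$. For larger $\delta$, tossing a fair coin between $\emptyset$ and $\mathbb R^p$ meets the definition.

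## 4 Sparse estimates on the enlarged sets

Set
$$\lambda=\max\Big(\tfrac94cC_M,\ \tfrac12\sqrt C\Big)\sqrt{\frac{\log(p/\delta)}n},\qquad r_S=\lambda\sqrt S,\qquad \gamma=\frac{18c^2\log(1/\delta)}{\sqrt n}.$$
Then $d_S(\theta)\le2r_S$ for $\theta\in\mathcal S_S$. We define estimates $\hat\theta_S\in l_0(S)$ and a constant $K$ as follows.

* In case (L), let $\hat\theta$ be a lasso solution, that is, a minimiser of $R(u)+5\lambda\|u\|_1$. Put $\hat\theta_S=(\hat\theta)^S$ and $K=50$.
* In case (G), let $\hat\theta_S$ minimise $R$ over $l_0(S)$. Put $K=8/c_m^2+(2C_M+4)/c_m$.

As in [4], only the estimate for case (L) is efficiently computable.

**Theorem 4.1.** *Let $\theta\in l_0(\bar p)$. On the event $\Omega$ of Lemma A.1, which has probability at least $1-\delta$,*
$$\|\hat\theta_S-\theta\|\le Kr_S\qquad\text{for every }1\le S\le\bar p\text{ such that }\theta\in\mathcal S_S .$$

The proof is in Appendix B.

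## 5 Adaptive and honest confidence sets

### 5.1 Two sparsity indexes

**Construction of the confidence set.** The algorithm is the same for any $\mathcal I$. Fix a constant $M\ge C_M^2K^2+8K+16/c_m^2$ and put $D=16/c_m^2+\sqrt{2M}/c_m$. In case (L) we take $M=5000$, so that $D=186$.

> **Algorithm 1.**
> 1. For $S\in\mathcal I$, compute $T_S=R(\hat\theta_S)+16r_S^2/c_m^2$.
> 2. Set $U=\min\big(\sigma^2+\gamma,\ \min_{S\in\mathcal I}T_S\big)$.
> 3. Let $\hat S$ be the least $S\in\mathcal I$ with $T_S\le U+Mr_S^2$, or $S_k$ if there is none.
> 4. Return $C_n=\{u:\ \|u-\hat\theta_{\hat S}\|\le Dr_{\hat S}\}$.

Given the lasso, this takes $O(np)$ operations. Indeed, Assumption 3.2 forces $\bar p\le n$, and one extracts the $\bar p$ largest entries one at a time, updating the residual after each.

**Main result.**

**Theorem 5.1.** *Assume (L), and let the noise be Gaussian with variance at most 1 or bounded by 1. Let $C=32$ and $\mathcal I=\{S_0,S_1\}$. Then Algorithm 1 returns a ball of radius $558\sqrt{\hat S\log(p/\delta)/n}$ that is $\delta$-adaptive and honest over the model $\mathcal P$ with margin*
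$$\rho_1=\min\Big(13\sqrt{\log(1/\delta)}\,n^{-1/4},\ 450\sqrt{S_1\log(p/\delta)/n}\Big).$$
*In particular, this holds over the submodel $l_0(S_0)\cup\{u\in l_0(S_1):d_{S_0}(u)\ge\rho_1\}$.*

**Comparison with [4].** The margin in Theorem 5.1 of [4] has $54\hat B$ and $460\hat B$ in place of 13 and 450. There $\hat B$ is a statistic with $\hat B^2\ge3\log(1/\delta)>1$, so our model always contains that model. The constant in the radius there is 650. Our lasso has penalty $15\sqrt{n\log(p/\delta)}\,\|u\|_1$, which is one of the choices allowed there.

### 5.2 Multiple sparsities and general designs

**Theorem 5.2.** *Assume (L) or (G), and let $c$, $C$ and $\mathcal I$ be arbitrary.*

*(i) Algorithm 1 is $\delta$-adaptive and honest over the model $\mathcal P$ with margins*
$$\rho_t=\frac1{c_m}\sqrt{2\min\big(2\gamma,\ Mr_{S_t}^2\big)} .$$

*(ii) If $S_0\log(p/\delta)\ge\sqrt n\log(1/\delta)$, no margin is needed. Run with $\max(C,72c^2/c_m^2)$ in place of $C$, the algorithm is $\delta$-adaptive and honest over all of $\mathcal S_{S_k}$.*

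Both theorems are proved in Appendix C.

**Discussion.** For $k=1$, this is the guarantee of [4, Theorem A.1], with no bound on $\|\theta\|$. That theorem prints $1/\sqrt{c_m}$ where we have $1/c_m$, because its proof applies Assumption 3.2 to squared norms without squaring the constants. For $\mathcal I=\{1,\dots,\bar p\}$, part (i) gives the guarantee of [4, Theorem 5.2]. The variant [4, Theorem A.2] also drops the margins at large indexes when $S_0$ is small; we do not claim that.

**Conclusion.** The in-sample residuals of the truncated lasso are enough to build adaptive and honest confidence balls. The same argument covers every sparsity regime and any number of indexes.

---

# Supplementary material

Appendices A to C contain the whole proof. We use repeatedly that $x^2\le ax+b^2$ with $a,b\ge0$ implies $x\le a+b$.

## A The noise and the residuals

Fix $\theta\in l_0(\bar p)$.

**Lemma A.1.** *Let $\Omega$ be the event on which*
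$$|\langle\xi,Aw\rangle|\le\lambda\|w\|\quad\text{for all }w\in\{e_1,\dots,e_p,\ \theta-\theta^1,\dots,\theta-\theta^{\bar p}\},\tag{A.1}$$
$$|R(\theta)-\sigma^2|\le\gamma.\tag{A.2}$$
*Then (A.1) fails with probability at most $\delta/2$, and (A.2) with probability at most $0.49\delta$. Hence $\mathbb P_\theta(\Omega)\ge1-\delta$.*

*Proof.* There are at most $2p$ vectors $w$, all deterministic and $\bar p$-sparse. By the sub-Gaussian tail bound and $\delta/p\le1/4$, each violates (A.1) with probability at most
$$2\exp\big(-n\lambda^2/(2c^2C_M^2)\big)\le2(\delta/p)^{5/2}\le\delta/(4p).$$

Integrating $\mathbb P(\epsilon_i^2>x)\le2e^{-x/(2c^2)}$ gives $\mathbb E\epsilon_i^{2j}\le2\,j!\,(2c^2)^j$. For $s=\pm1/(4c^2\sqrt n)$, it follows that
$$\mathbb Ee^{s\epsilon_i^2}\le1+s\sigma^2+2\sum_{j\ge2}(2\sqrt n)^{-j}\le e^{s\sigma^2+1/n}.$$
Thus $\mathbb Ee^{sn(R(\theta)-\sigma^2)}\le e$. By Markov's inequality, (A.2) fails with probability at most $2e\,\delta^{9/2}\le0.49\delta$. ∎

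From here to the end of Appendix C we work on $\Omega$.

**Lemma A.2.** *Let $1\le S\le\bar p$, $u\in l_0(S)$ and $x=\|u-\theta\|$. Then*
$$c_m^2x^2-8r_Sx\ \le\ R(u)-R(\theta)\ \le\ C_M^2x^2+8r_Sx .$$

*Proof.* We have
$$R(u)-R(\theta)=\|A(u-\theta)\|^2-2\langle\xi,A(u-\theta)\rangle .$$
The first term lies between $c_m^2x^2$ and $C_M^2x^2$. Since $\theta^S$ is a nearest point of $l_0(S)$ to $\theta$, we have $\|\theta-\theta^S\|\le x$. So the $2S$-sparse vector $u-\theta^S$ has norm at most $2x$. By (A.1),
$$|\langle\xi,A(u-\theta)\rangle|\le\lambda\|u-\theta^S\|_1+\lambda\|\theta-\theta^S\|\le\lambda\big(2\sqrt{2S}+1\big)x\le4r_Sx.\qquad∎$$

## B Proof of Theorem 4.1

Let $\theta\in\mathcal S_S$ and write $r=r_S$, so that $\|\theta-\theta^S\|\le2r$.

**Case (G).** Let $x=\|\hat\theta_S-\theta\|$. Applying Lemma A.2 to both sides of $R(\hat\theta_S)\le R(\theta^S)$ gives $c_m^2x^2-8rx\le(4C_M^2+16)r^2$. Hence $x\le Kr$.

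**Case (L).** The lasso error need not be sparse, so we first extend the design bound to all vectors.

**Lemma B.1** (transfer principle [9]). *Let $m\ge2$. Let $Q$ be a quadratic form that is non-negative on $l_0(m)$ and has $Q(e_j)\le3$ for all $j$. Then $Q(h)\ge-3\|h\|_1^2/(m-1)$ for every $h$.*

*Proof.* Let $h\neq0$. Take independent vectors $Z_1,\dots,Z_m$, each equal to $\|h\|_1\operatorname{sign}(h_j)e_j$ with probability $|h_j|/\|h\|_1$. Each has mean $h$, and their sum is $m$-sparse. Therefore
$$0\le\mathbb EQ(Z_1+\dots+Z_m)\le m(m-1)Q(h)+3m\|h\|_1^2.\qquad∎$$

Put $h=\hat\theta-\theta^S$ and $b=A(\theta-\theta^S)$, so that $\|b\|^2\le8r^2$. The optimality condition for the lasso is $2A^\top(\xi+b-Ah)=5\lambda g$, where $g$ is a subgradient of $\|\cdot\|_1$ at $\hat\theta$. Since $\theta^S$ is $S$-sparse,
$$\langle g,h\rangle\ge\|\hat\theta\|_1-\|\theta^S\|_1\ge\|h\|_1-2\sqrt S\|h\| .$$
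On the other hand, (A.1) gives
$$5\lambda\langle g,h\rangle=2\langle\xi+b-Ah,Ah\rangle\le2\lambda\|h\|_1+\|b\|^2-\|Ah\|^2 .$$
Together these yield
$$W:=\|Ah\|^2+3\lambda\|h\|_1\ \le\ \|b\|^2+10r\|h\| .\tag{B.1}$$

Now apply Lemma B.1 to $Q(u)=\frac94\|Au\|^2-\|u\|^2$ with $m=66S$. As $m-1\ge65S$,
$$\|h\|^2\le\frac94\|Ah\|^2+\frac{(3\lambda\|h\|_1)^2}{195r^2}\le W\max\Big(\frac94,\ \frac W{195r^2}\Big).$$
By (B.1), either $\|h\|^2\le18r^2+22.5\,r\|h\|$ or $13r\|h\|\le8r^2+10r\|h\|$. Each implies
$$\|\hat\theta-\theta^S\|\le24r .\tag{B.2}$$

Finally, $\hat\theta_S$ is at least as close to $\hat\theta$ as $\theta^S$ is. So $\|\hat\theta_S-\theta\|\le24r+24r+2r=50r$. ∎

## C Proof of Theorems 5.1 and 5.2

**Step 1: $U$ bounds the noise energy.** Let $S\in\mathcal I$. Lemma A.2 and Theorem 4.1 give
$$T_S-R(\theta)\ge\big(c_m\|\hat\theta_S-\theta\|-4r_S/c_m\big)^2\ge0,\tag{C.1}$$
$$T_S-R(\theta)\le Mr_S^2\quad\text{if }\theta\in\mathcal S_S.\tag{C.2}$$
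With (A.2), these show that
$$0\le U-R(\theta)\le\min(2\gamma,\ Mr_S^2)\quad\text{if }\theta\in\mathcal S_S.\tag{C.3}$$

**Step 2: the ball is adaptive.** If $\theta\in\mathcal S_S$, then $T_S\le R(\theta)+Mr_S^2\le U+Mr_S^2$. So $S$ passes the test in line 3 of the algorithm. Hence $\hat S$ passes it too, $\hat S\le S$, and $\operatorname{diam}C_n\le2Dr_S$.

**Step 3: the ball is honest.** Let $\theta$ belong to the piece of $\mathcal P$ with index $t\in\{0,\dots,k\}$. Write $r=r_{\hat S}$ and $x=\|\hat\theta_{\hat S}-\theta\|$. By Step 2, $\hat S\le S_t$.

If $\hat S=S_t$, then $x\le Kr\le Dr$ by Theorem 4.1. Otherwise $\hat\theta_{\hat S}\in l_0(S_{t-1})$, so $x\ge\rho_t$. By (C.1), the test in line 3, and (C.3) with $S=S_t$,
$$c_m^2x^2-8rx\ \le\ T_{\hat S}-R(\theta)\ \le\ Mr^2+\tfrac12c_m^2\rho_t^2\ \le\ Mr^2+\tfrac12c_m^2x^2 .$$
Again $x\le Dr$, so $\theta\in C_n$. This proves Theorem 5.2(i).

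**Step 4: the remaining statements.** For part (ii), we may assume $C\ge72c^2/c_m^2$, since increasing $C$ enlarges every class. Given $\theta\in\mathcal S_{S_k}$, take the least $t$ with $\theta\in\mathcal S_{S_t}$. If $t\ge1$, then
$$d_{S_{t-1}}(\theta)^2>CS_0\log(p/\delta)/n\ge4\gamma/c_m^2\ge\rho_t^2 .$$
So the model of part (i) is all of $\mathcal S_{S_k}$.

For Theorem 5.1, take $c=1$ and $C=32$ in part (i). Then $\lambda=3\sqrt{\log(p/\delta)/n}$, the radius is $186r_{\hat S}$, and the margin is $\min(3\sqrt\gamma,\ 150r_{S_1})$. It remains to note that $3\sqrt{18}<13$. ∎

## D The split-sample algorithm of [4]

This appendix is not used above. Suppose that two independent samples of size $n$ each satisfy the hypotheses of Theorem 5.1. The lasso $\hat\theta$ is computed on the first, and $A',\xi',R'$ refer to the second. Abbreviate $r_{S_0},r_{S_1}$ to $r_0,r_1$.

The algorithm of [4] sets $\Psi=0$ if
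$$R'(\hat\theta)-\sigma^2\le\tau^2\qquad\text{and}\qquad d_{S_0}(\hat\theta)\le\tau',$$
and $\Psi=1$ otherwise. It returns the points of $\mathcal S_{S_1}$ within $650\sqrt{S_\Psi\log(p/\delta)/n}$ of $\hat\theta$. Here we follow the proof in [4] by dividing the residual statistic by $n$ and writing $\log(p/\delta)$ in the radius.

**Proposition D.1.** *With $\tau^2=\gamma+(40r_0)^2$ and $\tau'=24r_0$, this set is $\delta$-adaptive and honest over the model $\mathcal P$ with margin*
$$\rho_1=\min\Big(34\sqrt{\log(1/\delta)}\,n^{-1/4},\ 156\sqrt{S_1\log(p/\delta)/n}\Big).$$

*Proof.* Let $\theta\in\mathcal P$, and put $h=\hat\theta-\theta$, $x=\|h\|$ and $z=\|A'h\|$. Assume (A.1) for the first sample, which is all that (B.1) and (B.2) require. By (B.2), $x\le26r_S$ whenever $\theta\in\mathcal S_S$.

For $S=\bar p$ we have $b=0$, so (B.1) gives $\|h\|_1\le\frac{10}3\sqrt{\bar p}\,x$. Apply Lemma B.1 with $m=66\bar p$ to the forms $\frac94\|A'u\|^2-\|u\|^2$ and $4\|u\|^2-\frac94\|A'u\|^2$. This yields
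$$x/\sqrt5\le z\le3x/2 .\tag{D.1}$$
Given the first sample, $|\langle\xi',A'h\rangle|>\lambda z$ has probability at most $2(\delta/p)^{9/2}\le0.01\delta$. So by Lemma A.1, with probability at least $1-\delta$ we have both (A.1) and
$$|R'(\hat\theta)-\sigma^2-z^2|\le\gamma+2\lambda z .$$

If $\theta\in\mathcal S_{S_0}$, then $z\le39r_0$, and $d_{S_0}(\hat\theta)\le24r_0$ by (B.2). So $\Psi=0$, which gives adaptivity.

Since $x\le 26r_S$ on $\mathcal S_S$, coverage is immediate unless $\Psi=0$ and $d_{S_0}(\theta)\ge\rho_1$. In that case the first test gives $z\le\sqrt{2\gamma}+42r_0$, so
$$x\le\min\big(4\sqrt\gamma+94r_0,\ 26r_1\big)\le\rho_1/2+94r_0 .$$
The second test gives $\rho_1\le x+24r_0$. Hence $x\le212r_0=636\sqrt{S_0\log(p/\delta)/n}$. ∎

**Why the printed thresholds must change.** In [4], $\tau$ is proportional to $\hat B$ and $\tau'=330\hat B\sqrt{S_1\log(p/\delta)/n}$. The statistic $\hat B$ is of order $\|\theta\|$ when $\|\theta\|$ is large.

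Fix $\delta<1/2$, and let $S_1/S_0$ and $S_1\log(p)/\sqrt n$ be large. Take a unit vector $v$ with exactly $S_1$ non-zero entries and
$$n^{-1/4}\ll d_{S_0}(v)\ll\sqrt{S_1\log(p)/n}.$$
Let $\theta=av$ with $a$ very large. On the event of the last proof, $\theta$ satisfies the margin condition of [4] and both printed tests accept, so the radius is of order $r_0$.

However, $\hat\theta_j\ne0$ on the whole support of $\theta$. There the optimality condition gives $|\langle Ae_j,Ah\rangle|\ge3\lambda/2$. Since (D.1) also holds with $A$ in place of $A'$, we get $\frac32r_1\le\frac43\|Ah\|\le2x$. The set therefore misses $\theta$.

## References

[1] Y. Baraud. Confidence balls in Gaussian regression. *Ann. Statist.* 32(2):528–551, 2004.

[2] P. Bickel, Y. Ritov and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37(4):1705–1732, 2009.

[3] T. T. Cai and Z. Guo. Accuracy assessment for high-dimensional linear regression. *Ann. Statist.* 46, 2018. arXiv:1603.03474.

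[4] A. Carpentier. Implementable confidence sets in high dimensional regression. *AISTATS*, PMLR 38:120–128, 2015. arXiv:1501.04467.

[5] A. Carpentier and N. Verzelen. Optimal sparsity testing in linear regression model. arXiv:1901.08802.

[6] V. Koltchinskii, K. Lounici and A. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.* 39(5):2302–2329, 2011.

[7] G. Lecué and S. Mendelson. Sparse recovery under weak moment assumptions. arXiv:1401.2188.

[8] R. Nickl and S. van de Geer. Confidence sets in sparse regression. *Ann. Statist.* 41(6):2852–2876, 2013.

[9] R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.

[10] Y. Zhang, M. J. Wainwright and M. I. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. arXiv:1402.1918.
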